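# The Roots of the Generalized Gamma Likelihood under Right Censoring, and Estimates That Do Not Depend on Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the roots of the generalized gamma likelihood equations in large samples from the model, with or without right censoring. The expected log-likelihood has no false stationary point under any censoring law. With unbounded follow-up, the sample likelihood has one local maximum with probability tending to one, together with a saddle point exactly when the largest observation is a failure. With Type I or uniform censoring, false local maxima persist, and their number converges in law to an unbounded functional of a Poisson process. We then determine how strong a prior must be to leave a single stationary point under every censoring law. The threshold exponent is $e^{-1-\gamma}=0.2065\ldots$, where $\gamma$ is Euler's constant. Jeffreys' rule falls below it, and the modified prior of Achcar, Ramos and Martinez lies above it. The resulting estimator is efficient and can be computed from any initial value.

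**Keywords:** Generalized gamma distribution; Multiple roots; Posterior mode; Right censoring.

## 1. Introduction

The generalized gamma (GG) distribution of Stacy [19] has density
$$\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0,$$
where the three components of $\boldsymbol\theta=(\phi,\mu,\alpha)$ are positive. It contains the gamma and Weibull distributions, has the lognormal as a limit, and is widely used for lifetime data [5].

Difficulties with its maximum likelihood estimator (MLE) have been reported since the 1960s [8, 20, 21]. Prentice [14] gave a parametrization that is regular at the lognormal limit, and Lawless [10] recommended profiling over $\phi$. Noufaily and Jones [11] found good numerical behavior, but explicitly left aside the theory of uniqueness of roots and convergence of algorithms. Cai [4] gave a coordinatewise ascent method for complete samples. Achcar, Ramos and Martinez [1] observed in simulations that the computed MLE depends strongly on the initial values, even in large samples. They proposed initial values based on a modification of Jeffreys' rule, using only the uncensored observations. Related work on objective priors concerns posterior propriety [15].

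The closest theorems we know are for other models. Zhang and Shaby [22] proved that the local MLE of the generalized extreme value distribution is asymptotically the unique global maximizer over a suitable parameter set. Reeds [16] proved that the number of false maxima of the Cauchy location likelihood has a Poisson limit.

Here we count the roots of the GG likelihood over the whole parameter space. We also identify priors that remove all but one stationary point, with no assumption on the censoring distribution.

Sections 2 and 3 state the classical and Bayesian results. Section 4 derives the equations used to locate the roots, and Section 5 proves the main theorems. Section 6 applies them to life tests of fixed duration, and Section 7 concludes. Auxiliary proofs are in the appendices.

## 2. Classical inference

Let $T_1,\dots,T_n$ be a GG sample with parameter $\boldsymbol\theta_0$. Let $C_1,\dots,C_n$ be an independent sample from an arbitrary law on $(0,\infty]$. Complete data correspond to $C=\infty$. We observe
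$$X_i=\log\min(T_i,C_i),\qquad \delta_i=1\{T_i\le C_i\}.$$
Write $d=\sum\delta_i$ and $H(y)=\Pr(X\ge y)$, and let $\tau\in(-\infty,\infty]$ be the upper endpoint of $\log C$. The largest observation is $X_{(n)}$, with indicator $\delta_{(n)}$.

Put
$$\beta=\alpha\log\mu,\qquad u=-\log\mu,\qquad \kappa=\alpha\phi,\qquad z=z(y)=\alpha y+\beta=\alpha(y-u).$$
The log lifetime $Y$ has density $f(y)=\alpha\exp(\phi z-e^z)/\Gamma(\phi)$, survival function $S$ and hazard $\lambda(y)=\alpha h(z)$. A subscript $0$ denotes the true law. The log-likelihood is
$$\ell=\sum_i\{\delta_i\log f(X_i)+(1-\delta_i)\log S(X_i)\},$$
and a *root* is a stationary point of $\ell$.

The family has two limits. For the first, use Prentice's coordinates $(q,\zeta,\sigma)$, given by $q=\phi^{-1/2}$ and $z=\log\phi+qw$, where $w=(y-\zeta)/\sigma$. The density of $w$ is proportional to
$$\exp\Big\{-w^2\int_0^1(1-s)e^{sqw}\,ds\Big\}.\tag{1}$$
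This extends smoothly to $q=0$, the lognormal model.

For the second limit, let $\phi\to0$ with $\kappa$ and $u$ fixed. Then $f$ tends to the power-function density $\kappa e^{\kappa(y-u)}$ on $y<u$. When $\tau<\infty$, the expected log-likelihood of this model is
$$\mathcal L(\kappa,u)=E\big[\delta\{\log\kappa+\kappa(X-u)\}+(1-\delta)\log(1-e^{\kappa(X-u)})\big]$$
on $\mathcal U=\{\kappa>0,\ u>\tau\}$. It is strictly concave in $(\kappa,\kappa u)$. If it has a maximizer $(\kappa_*,u_*)\in\mathcal U$, define
$$\lambda_*(y)=\frac{\kappa_*}{e^{\kappa_*(u_*-y)}-1},\qquad \rho=\frac{\lambda_*(\tau)}{\lambda_0(\tau)}.$$
In all other cases, including $\tau=\infty$, set $\rho=\infty$.

If $\tau<\infty$ and $E[(1-\delta)/(\tau-X)]=\infty$, then $\rho<\infty$. Indeed, $\mathcal L$ has compact superlevel sets on $\{\kappa>0,\ u\ge\tau\}$, and $\partial_u\mathcal L\to+\infty$ as $u\downarrow\tau$. This covers Type I censoring, where $C$ is constant, and uniform censoring.

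**Theorem 1.** *Under every censoring law, $\boldsymbol\theta_0$ is the only stationary point of the expected log-likelihood on $\{q\ge0\}$, and the information matrix at $\boldsymbol\theta_0$ is positive definite. Moreover, $\rho>1$.*

*Proof.* We combine the hazard form of the score [7, 17] with a zero count of the kind used for Chebyshev systems [9, 12]. For a function $g$, let
$$g^\circ(y)=g(y)-E_f[g(Y)\mid Y>y].$$
Then $(Sg^\circ)'=Sg'$, and $Sg^\circ$ vanishes at $+\infty$. By Rolle's theorem, $g^\circ$ has no more real zeros than $g'$, counting multiplicity.

Let $f\ne f_0$ and take $g=f_0/f$, so that $g^\circ=(S_0/f)(\lambda_0-\lambda)$. For $q>0$, $(\log g)'$ is a nonzero combination of $1,e^{\alpha_0y},e^{\alpha y}$. For $q=0$ it is strictly concave. In both cases it has at most two zeros. Hence $\lambda_0-\lambda$ has finitely many zeros and $j\le2$ sign changes.

If $g$ is a complete-data score, the corresponding censored-data score is $\delta g^\circ(X)-\int_{-\infty}^Xg^\circ\lambda\,dy$. Its expectation is
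$$\int g^\circ(\lambda_0-\lambda)H\,dy.\tag{2}$$
Modulo constants, the complete-data scores are spanned by $y,e^{\alpha y},ye^{\alpha y}$ when $q>0$, and by $y,y^2,y^3$ when $q=0$. A nonzero combination $g$ of the first $j+1$ functions in either list has a derivative with at most $j$ zeros.

Choose such a $g$ with $g^\circ$ vanishing at the $j$ sign changes of $\lambda_0-\lambda$. These are then the only zeros of $g^\circ$, and they are simple. The integrand of (2) has one sign, so (2) is nonzero. At $\boldsymbol\theta_0$, the information in a nonzero direction is $\int(g^\circ)^2\lambda_0H\,dy>0$.

Now suppose $\rho<\infty$, and let $f_*,S_*$ correspond to $\lambda_*$. On $(-\infty,u_*)$, the function $B=f_0/\lambda_*-S_0$ has the sign of $\lambda_0-\lambda_*$, and $B'=S_*(f_0/f_*)'$. Since $\log(f_0/f_*)$ is strictly concave, $B$ is strictly unimodal or strictly monotone. If $\rho\le1$, then $B(\tau)\ge0$, so $B$ has at most one zero below $\tau$.

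Put $x=\kappa_*(y-u_*)$. The stationarity equations for $\mathcal L$ say that $(\lambda_0-\lambda_*)H$ is orthogonal to
$$w_1=\frac1{1-e^x},\qquad w_2=\frac1{\kappa_*}+\frac y{1-e^x}.$$
Here $w_1>0$ and $(w_2/w_1)'=1-e^x>0$. Thus some combination of $w_1,w_2$ has the sign pattern of $B$ below $\tau$, a contradiction. ∎

To describe the sample likelihood, let $\nu\ge1$, and let $\xi_1<\xi_2<\cdots$ be a Poisson process on $(0,\infty)$ with mean function $x^\nu$. Define
$$W(s)=\frac{s^\nu}{\Gamma(\nu+1)}\sum_je^{-s\xi_j},\qquad M=\tfrac12\,\#\{s>0:W(s)=\rho\}.$$

**Theorem 2.**

*(a) Under every censoring law, with probability tending to one, $\ell$ has a unique global maximizer $\hat{\boldsymbol\theta}$. It is consistent and asymptotically efficient. For each fixed $\varepsilon<\phi_0$, it is the only root with $\phi\ge\varepsilon$, with probability tending to one. Furthermore,*
$$\limsup_{n\to\infty}\Pr(\ell\text{ has another local maximum})\le1/\rho.$$

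*(b) Suppose $\rho=\infty$, as happens whenever follow-up is unbounded. With probability tending to one, there are exactly $1+\delta_{(n)}$ roots. The second root, when present, is a saddle point.*

*(c) Suppose $\rho<\infty$ and $\Pr(\log C\ge\tau-x)$ is regularly varying as $x\downarrow0$, with index $\nu-1$. Then*
$$(\text{number of roots},\ \text{number of local maxima})\ \xrightarrow{\ d\ }\ (1+2M,\ 1+M).$$
*The variable $M$ is finite and has unbounded support, and*
$$1-\exp\Big\{-\frac{(\nu/e)^\nu}{\rho\,\Gamma(\nu+1)}\Big\}\le\Pr(M\ge1)\le\frac1\rho.\tag{3}$$
*For fixed $\nu$, $M\to\infty$ almost surely as $\rho\downarrow1$.*

Type I censoring has $\nu=1$, and uniform censoring has $\nu=2$. Among the censoring laws that are unbounded or regularly varying at their endpoint, the local maximum is therefore asymptotically unique if and only if $\rho=\infty$.

## 3. A Bayesian approach

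Consider a prior density for $(\phi,\log\mu,\alpha)$ of the form
$$\pi=\phi^{-k}\omega(\alpha),\qquad b(\alpha)=\alpha\omega'(\alpha)/\omega(\alpha).\tag{4}$$
We assume that $\omega$ is positive and $C^2$, that $b$ and $\alpha b'$ are bounded, that the limits $b(0)$ and $b(\infty)$ exist, and that $2k+b(0)>0$. Set
$$c=-k-b(\infty),\qquad c_0=e^{-1-\gamma}.$$
As $\phi\to0$ with $\kappa$ fixed, $\pi=\phi^{c+o(1)}$. Let $F_n=\ell+\log\pi$ be the unnormalized log posterior density of $(\phi,\log\mu,\alpha)$.

**Theorem 3.**

*(a) If $c>c_0$, then for every $\boldsymbol\theta_0$ and every censoring law, with probability tending to one, $F_n$ has compact superlevel sets and exactly one stationary point $\tilde{\boldsymbol\theta}$. This point satisfies $\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta}=O_p(1/n)$.*

*(b) If $c<c_0$ and the sample is complete, then $F_n$ has at least two stationary points with probability tending to one. If $0<c<c_0$, it has at least two local maxima.*

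On the event in (a), any sequence of iterates that does not decrease $F_n$, and whose limit points are stationary, converges to $\tilde{\boldsymbol\theta}$. The initial value is irrelevant.

Jeffreys' rule $1/(\phi\mu\alpha)$ has $k=1$ and $b\equiv-1$, so $c=0$. The modified prior of [1] is
$$\phi^{-1}\mu^{-1}\alpha^{-1/2-\alpha/(1+\alpha)}.$$
It has $k=1$, $b(0)=-1/2$ and $b(\infty)=-3/2$, so $c=1/2>c_0$. That prior was designed to give a proper posterior, and Theorem 3 shows that it also eliminates the false roots. Our estimator differs from the initial values in [1]: it is the joint mode in $(\phi,\log\mu,\alpha)$, and it uses the censored observations.

## 4. Useful equations to locate the roots

From now on, $\pi$ is either a prior of the form (4) or the constant $1$. In the latter case $k=b=c=0$ and $F_n=\ell$.

### 4.1. The profile

For fixed $\phi$, log-concavity of $f$ makes $\ell-d\log\alpha$ concave in $(\alpha,\beta)$; see [3, 13]. Also,
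$$(d\log\alpha+\log\omega)''=(-d-b+\alpha b')/\alpha^2<0$$
for large $d$. Two distinct failure times give a negative definite Hessian in $(\alpha,\beta)$ and the bound
$$F_n\le K+d\log\alpha+\log\omega(\alpha)-\eta(\alpha+|\beta|),$$
with $K$ and $\eta>0$ locally uniform in $\phi$.

Thus, almost surely for large $n$, each $\phi$ has a unique conditional maximizer $(\alpha,\beta)$, and it is $C^1$ in $\phi$. Let $P_n(\phi)$ be the maximum value. Stationary points and local maxima of $F_n$ correspond to those of $P_n$. All quantities depending on the parameters are evaluated below at this conditional maximizer.

Let $z_i=z(X_i)$, $\bar X=d^{-1}\sum\delta_iX_i$ and $p_i=\delta_ie^{z_i}+(1-\delta_i)h(z_i)$. The equations for $\beta$ and $\alpha$ are
$$\sum p_i=d\phi,\qquad \alpha\sum p_i(X_i-\bar X)=d+b(\alpha).\tag{5}$$

Let $\bar\psi=\psi(1+\phi)$, where $\psi$ is the digamma function, and let $Z$ be the logarithm of a gamma variable with shape $\phi$. Define
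$$a(z)=e^z(z-\bar\psi),\qquad A(z)=E[a(Z)\mid Z>z],\qquad v=A-a.$$
The vector field $\mathcal D=\phi\partial_\phi-\alpha\partial_\alpha+(\bar\psi-\beta)\partial_\beta$ satisfies $\mathcal Dz=\bar\psi-z$. Since $\phi\bar\psi=1+\phi\psi(\phi)$, we get $\mathcal D\log f=a(z)$, and hence $\mathcal D\log S=A(z)$. Therefore
$$\phi P_n'(\phi)=D-k-b(\alpha),\qquad D=\sum A(z_i)-\sum\delta_iv(z_i).\tag{6}$$

We write $\lesssim$ and $\asymp$ for inequalities up to constants that do not depend on $n$, $\phi$ or the argument.

**Lemma 1.** *For every $\phi$, the function $h$ is increasing and $h\le1+e^z$. For $\phi\le1$, we have $h\ge e^z$ and*
$$h(z)\le\frac{e\phi}{e^{\phi|z|}-1}\le\frac e{|z|}\qquad(z<0).\tag{7}$$
*For $\phi\le1$, the functions $A$ and $v$ are positive and increasing, $A'=hv$, and*
$$v(z)\asymp(1+|z|)\min(1,e^z),\qquad A\asymp hv.\tag{8}$$

*Proof.* With $t=e^z$,
$$\frac1{h(z)}=\int_0^\infty\exp(\phi s+e^z-e^{z+s})\,ds=\frac1t\int_0^\infty(1+s/t)^{\phi-1}e^{-s}\,ds.\tag{9}$$
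The first integral gives monotonicity, and its restriction to $s<|z|$ gives (7). The second gives the other bounds on $h$. It also shows that, for $\phi\le1$, the gamma hazard $h/t$ decreases in $t$ and lies in $[1,1+1/t]$.

We have $Ea(Z)=0$, and $a$ changes sign once, from negative to positive. So $A>0$, $A(-\infty)=0$, and differentiation gives $A'=hv$. For $z\le\bar\psi-1$, we have $v>0$ and $v'=hv-a'>0$. For $z>\bar\psi-1$,
$$v=\int_0^\infty\{\log(t+s)+1-\bar\psi\}\Pr(e^Z>t+s\mid e^Z>t)\,ds,$$
and both factors are positive and nondecreasing in $t$. Since $-\gamma<\bar\psi\le1-\gamma$, this formula also gives (8) for $z\ge1$.

For $z\le-1$,
$$A=h(z)\int_{-\infty}^z(\bar\psi-s)e^s\exp\{\phi(s-z)+e^z-e^s\}\,ds\asymp h(z)|z|e^z,$$
which gives (8) there. Monotonicity covers $|z|\le1$. ∎

### 4.2. The region away from $\phi=0$

**Lemma 2.** *If $\varepsilon_n\downarrow0$ slowly enough, the following hold with probability tending to one. The derivative $P_n'$ has exactly one zero in $[\varepsilon_n,\infty)$, where it changes from positive to negative, and $\varepsilon_nP_n'(\varepsilon_n)\ge\sqrt n$. The corresponding stationary point is consistent. For a prior (4), $P_n(\phi)\to-\infty$ as $\phi\to\infty$.*

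*Proof.* Work on compact sets of $(q,\zeta,\sigma)$, allowing $q=0$. By (1), the parameter derivatives of $\log f(y)$ of order at most three are $O(1+|y|^K+e^{Ky})$ for some $K$. Those of $\log S(x)$ are polynomials in conditional moments of these derivatives given $Y>x$. They are $O(1+e^{Kx})$, because the hazard of $w$ is at least $w$ for $w>0$.

The true log lifetime has an exponential left tail, and $Ee^{KX}<\infty$ for all $K>0$. Hence $\ell/n$ converges to its expectation in $C^2$ on compact sets. For each $q$, the limit is coercive and has negative definite Hessian in $(1/\sigma,\zeta/\sigma)$. Let $P(q)$ be its profile.

The first two $\sigma$-derivatives of $\log\pi=2k\log q+\log\omega(q/\sigma)$ are locally bounded, uniformly in $q$. By concavity, the conditional maximizers converge uniformly on each interval $0<q\le q_1$. On that interval,
$$\frac{dP_n}{dq}=nP'(q)+o(n)+\frac{2k+b(q/\sigma)}q.$$
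Near $q_0$, the second derivative of $P_n/n$ also converges uniformly.

The function $P$ is maximal at $q_0$. By Theorem 1, $P'$ vanishes only there and $P''(q_0)<0$. The last term of the display is zero when $\pi=1$. For a prior (4), it is at least a positive multiple of $1/q$ near zero, and is bounded elsewhere.

This proves the assertions with any fixed $\varepsilon<\phi_0$ in place of $\varepsilon_n$. A diagonal argument completes the proof. ∎

### 4.3. The region near $\phi=0$

Let $R(y)=\#\{i:X_i\ge y\}$ and $V(y)=v(z(y))$. Put
$$I=\int VR\lambda\,dy=\sum A(z_i),\qquad I_0=\int VR\lambda_0\,dy.$$
Then $D=I-\sum\delta_iV(X_i)$. The next lemma compares the fitted and true hazards under the weight $V$.

**Lemma 3.** *Almost surely, along every sequence with $n\to\infty$ and $\phi\to0$,*
$$\alpha\to\infty,\qquad \limsup I_0/I\le1/\rho.$$
*If $\tau=\infty$, then $u\to\infty$. If $\rho<\infty$, then $(\kappa,u)\to(\kappa_*,u_*)$.*

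The last lemma compares the observed failures with the true hazard. Define
$$N(y)=\#\{i:\delta_i=1,\ X_i\ge y\},\qquad Q(y)=\int_y^\infty R\lambda_0.$$
Both have mean $m(y)=n\int_y^\infty H\lambda_0$. Let $\Lambda_0=-\log S_0$.

**Lemma 4.**

*(a) There is $L_n=O_p(1)$ such that $N(y)-\delta_{(n)}\le L_nQ(y)$ for all $y$.*

*(b) For $\eta>0$, $\Pr\{\delta_{(n)}=1,\ \Lambda_0(X_{(n)})-\Lambda_0(X_{(n-1)})\le\eta\}\le\eta$.*

*(c) Let $\tau<\infty$. For each $s>0$, $\sup_{m(y)\ge s}|Q(y)/m(y)-1|\to0$ in probability. For each $r>1$, the variable $K_n=\sup_y(N(y)-rQ(y))_+$ is $O_p(1)$, and $\limsup\Pr(K_n>0)\le1/r$.*

Lemmas 3 and 4 are proved in Appendices A and B.

## 5. An asymptotic analysis

By Lemma 2, it remains to study $0<\phi\le\varepsilon_n$. All remainders in this section are uniform on that interval. For the limits in Lemma 3, uniformity follows because they hold along every sequence.

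### 5.1. Bounded follow-up

Let $\tau<\infty$ and $1<r<\rho$, and let $X^f$ be the last failure. Since $V$ is increasing, Lemma 4(c) gives
$$\sum\delta_iV(X_i)=\int N\,dV\le rI_0+K_nV(X^f).$$
By Lemma 3,
$$D\ge(1-r/\rho-o(1))I-K_nV(X^f).\tag{10}$$
Letting $r\uparrow\rho$, we find that $D>0$ on all of $(0,\varepsilon_n]$ with probability at least $1-1/\rho-o(1)$. If $\rho<\infty$, then $z(\tau)\to-\infty$ and $V(\tau)\to0$. So, for every value of $\rho$,
$$D\ge-o_p(1).\tag{11}$$
Also, $X_{(n-1)}\to\tau$, so Lemma 4(b) gives $\Pr(\delta_{(n)}=1)\to0$.

### 5.2. Unbounded follow-up

Let $\tau=\infty$ and $z_{(n)}=z(X_{(n)})$. By Lemma 4(a), the failures below $X_{(n)}$ contribute at most $L_nI_0$ to $\sum\delta_iV(X_i)$. Lemma 3 then gives
$$D=(1-o_p(1))I-\delta_{(n)}v(z_{(n)}).$$
With probability tending to one, $D>0$ if $\delta_{(n)}=0$. The same holds if $\delta_{(n)}=1$ and $z_{(n)}\ge0$, because $I\ge A(z_{(n)})$ and $a\asymp A$ on $[0,\infty)$ for small $\phi$.

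Suppose now that $\delta_{(n)}=1$ and $z_{(n)}\le0$. Put $g=X_{(n)}-X_{(n-1)}$. Lemmas 1 and 4(b) give $1/g=O_p(e^{\alpha_0X_{(n)}})$. Finiteness of all positive exponential moments gives $X_{(n)}=o(\log n)$ and $R(y)=O(ne^{-jy})$ for every $j>0$. Also $X_{(n)}\to\infty$.

By (7), each of the other observations satisfies $\alpha p_i\le e/(X_{(n)}-X_i)$. Splitting them at $X_{(n)}/2$, their contribution to $\alpha\sum p_i(X_i-\bar X)_+$ is
$$O\big(n/X_{(n)}+R(X_{(n)}/2)X_{(n)}/g\big)=o_p(n).$$
Equation (5) therefore forces $\alpha X_{(n)}\gtrsim n$. With probability tending to one, every other observation has
$$z_i\le z_{(n)}-n^{3/4}.\tag{12}$$
Using (8) to bound their contributions to $D$, we obtain
$$D=e^{z_{(n)}}\{z_{(n)}+\gamma+o(1)(1+|z_{(n)}|)\}.\tag{13}$$
The minimum of $e^z(z+\gamma)$ is $-c_0$, attained at $z=-1-\gamma$. This is the source of the threshold in Theorem 3.

When $\delta_{(n)}=1$, the value $z_{(n)}$ passes through every negative number as $\phi$ decreases from $\varepsilon_n$ to zero. Indeed, it is positive at $\varepsilon_n$, since Lemma 2 is incompatible with (13) there. It tends to $-\infty$ because $e^{z_{(n)}}\le d\phi$.

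### 5.3. Proof of Theorem 3

By (6) and Lemma 3, $\phi P_n'=D+c+o(1)$. Sections 5.1 and 5.2 show that $D\ge-c_0-o_p(1)$ under every censoring law.

If $c>c_0$, then $\phi P_n'\ge(c-c_0)/2$ on $(0,\varepsilon_n]$ with probability tending to one. With Lemma 2, this shows that $P_n$ has exactly one stationary point and tends to $-\infty$ at both ends. The coercivity bound of Section 4.1 gives compact superlevel sets.

Near $\boldsymbol\theta_0$, the gradient of $\log\pi$ is bounded and the Hessian of $\ell/n$ converges to a negative definite limit. Thus $\tilde{\boldsymbol\theta}$ differs by $O_p(1/n)$ from the consistent root of $\ell$. The next subsection shows that this root is $\hat{\boldsymbol\theta}$.

If $c<c_0$ and the sample is complete, choose $\phi$ with $z_{(n)}=-1-\gamma$. There $\phi P_n'=c-c_0+o(1)<0$. Since $P_n'(\varepsilon_n)>0$, there is a second stationary point. If also $c>0$, (13) makes $P_n'$ positive again near zero, which gives a second local maximum. ∎

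### 5.4. Proof of Theorem 2(a) and (b)

Take $\pi=1$. We first show that the root in Lemma 2 is the unique global maximizer.

- If $\tau=\infty$, use $\log f(y)\le\log\kappa+\kappa(y-u)-\log\Gamma(1+\phi)$. It gives $P_n\le d\{O(1)-\log(u-\bar X)\}$, so $P_n/n\to-\infty$ on $(0,\varepsilon_n]$.
- If $\rho<\infty$, then $P_n/n\to\mathcal L(\kappa_*,u_*)$ on that interval. This is strictly below the expected log-likelihood per observation at $\boldsymbol\theta_0$, by the Kullback–Leibler inequality and $\rho\ne1$.
- If $\tau<\infty$ and $\rho=\infty$, then $P_n$ increases on that interval with probability tending to one.

Efficiency follows from the usual score expansion, using the $C^2$ convergence in Lemma 2 and the positive definite information.

Sections 5.1 and 5.2 now give all the remaining assertions except in the case $\tau=\infty$, $\delta_{(n)}=1$. In that case, (13) shows that $P_n'$ has a zero in $(0,\varepsilon_n]$, and that every such zero has $z_{(n)}=-\gamma+o(1)$. It suffices to show that $P_n''>0$ at each of them, since there can then be only one.

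Let $\mathcal E=\mathcal D+\partial_\beta$ and $w=z-\bar\psi-1$. Then $\mathcal Ez=-w$, $\mathcal E\log f=\phi+we^z$ and $\mathcal E\log S=A-h$. Differentiating again, and using $\alpha h=f/S$, gives
$$(\mathcal E^2-\mathcal E)\log f=-e^z\{w^2+2w+\phi\psi'(1+\phi)\},$$
$$(\mathcal E^2-\mathcal E)\log S=\mathcal EA-A-h(\phi+h+we^z-A).$$
Differentiation of
$$A(z(x))=-\frac1{S(x)}\int_{-\infty}^xa(z(y))f(y)\,dy\tag{14}$$
shows that $|\mathcal EA|\lesssim z^2e^z$ for $z\le-1$.

The largest observation has $w=-1+o(1)$ and contributes $e^{-\gamma}+o(1)$ to $(\mathcal E^2-\mathcal E)\ell$. For the others, (7) and (12) give $h(z_i)\le en^{-3/4}$. Then (5) gives $\phi=O(n^{-3/4})$, and their total contribution is $O(n^{-1/2})$.

At a root, $\mathcal E\ell=0$ and $\mathcal E^2\ell$ is the Hessian form in the direction $\mathcal E$. We have shown that it is positive. The Hessian in $(\alpha,\beta)$ is negative definite, so its Schur complement $P_n''$ is positive. The root is a saddle point. ∎

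### 5.5. Proof of Theorem 2(c)

Again take $\pi=1$. Define $t_n$ by $m(\tau-t_n)=1$, and choose $\varepsilon_n$ so that $t_n/\varepsilon_n\to0$. Regular variation gives $m(\tau-xt_n)\to x^\nu$. Hence the points $(\tau-X_i)/t_n$ with $\delta_i=1$ converge in law to $(\xi_j)$. Put $s=\alpha t_n$.

*Step 1: excluding very small and very large $s$.* Fix $r\in(1,\rho)$. By Lemma 3, $I\gtrsim I_0\ge V(y)Q(y)$ for every $y$. Thus (10) gives, for some $\eta>0$,
$$D\ge\eta V(y)Q(y)-K_nV(X^f).$$

For $s\le s_0$, take $y=\tau-1/\alpha$. Then $V(y)\asymp V(\tau)$, and $Q(y)\ge Q(\tau-t_n/s_0)\to s_0^{-\nu}$.

For $s\ge s_1$, first choose $x_0>0$ so small that $X^f\le\tau-2x_0t_n$ with probability close to one. Take $y=\tau-x_0t_n$. Then $Q(y)\to x_0^\nu$, and $V(X^f)/V(y)\lesssim(1+x_0s)e^{-x_0s}$.

Since $K_n=O_p(1)$, we can choose $s_0$ small and $s_1$ large so that $D>0$ outside $[s_0,s_1]$, with limiting probability arbitrarily close to one.

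*Step 2: differentiating along the profile.* Put $\bar u=u+\kappa^{-1}\log\Gamma(1+\phi)$, so that
$$\log f(y)=\log\kappa+\kappa(y-\bar u)-e^z.$$
Near $(\kappa_*,u_*)$, we have $z\le-\eta/\phi$ for all $y\le\tau$, and $S(\tau)$ is bounded away from zero. So $\ell/n$ differs from the normalized power-function log-likelihood at $(\kappa,\bar u)$ by $O(e^{-\eta'/\phi})$. The same bound holds for derivatives of the difference of order at most two in $(\phi,\kappa,\bar u)$.

Let a dot denote $\phi\,d/d\phi$ along the profile. The Hessian of $\mathcal L$ is nonsingular, so the implicit function theorem makes $\dot\kappa$ and $\dot{\bar u}$ exponentially small in $1/\phi$. In particular, $\dot s=-s(1+o(1))$. Thus $\phi\mapsto s$ is strictly decreasing, and its range covers $[s_0,s_1]$. Also,
$$\Delta:=\frac{\bar\psi-z(\tau)}\alpha=\bar u-\tau+\frac{\phi\bar\psi-\log\Gamma(1+\phi)}\kappa$$
satisfies $\Delta\to u_*-\tau>0$ and $\dot\Delta\to0$.

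Write $x=\tau-y$ and $x_i=\tau-X_i$. By (14), the normalized derivative $G=D/(\alpha\Delta e^{z(\tau)})$ is exactly
$$G=\int_{-\infty}^\tau\Big(1+\frac x\Delta\Big)e^{-\alpha x}J(y)\,dy-\sum\delta_i\Big(1+\frac{x_i}\Delta\Big)e^{-\alpha x_i},\tag{15}$$
where
$$J(y)=f(y)\sum_{X_i\ge y}\frac{1-\delta_i}{S(X_i)}.$$
The preceding estimates give $J\lesssim R$ and $|\dot J|\le o(1)(1+x)J$.

*Step 3: passing to the limit.* As $n\to\infty$ and $y\uparrow\tau$, we have $J=(\lambda_*(\tau)+o(1))(R-N)$. Lemma 4(c) therefore gives, for each $x>0$,
$$\int_{\tau-xt_n}^\tau J\,dy\to\rho x^\nu$$
in probability. By Potter's bounds [2], the expected number of failures in $[\tau-xt_n,\tau]$ and the expected integral of $R$ over it are $O((1+x)^{\nu+1})$. So the tails of (15) and of its derivative are negligible on the scale $t_n$.

Uniformly for $s\in[s_0,s_1]$, it follows that
$$G=G_n(s)+o_p(1),\qquad \dot G=-sG_n'(s)+o_p(1),$$
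where
$$G_n(s)=\rho\,\Gamma(\nu+1)s^{-\nu}-\sum\delta_ie^{-sx_i/t_n}.$$
Hence $G$, as a function of $s$, converges in law in $C^1[s_0,s_1]$ to
$$\Gamma(\nu+1)s^{-\nu}\{\rho-W(s)\}.$$

By Appendix C, the limit almost surely has finitely many zeros, all simple and none at $s_0$ or $s_1$. The zero count is continuous at such functions. Letting $s_0\downarrow0$ and $s_1\uparrow\infty$, the number of roots with $\phi\le\varepsilon_n$ converges in law to $2M$.

With probability tending to one these zeros of $P_n'$ are simple, and $P_n'$ is positive near both ends of $(0,\varepsilon_n]$. Exactly half of them are therefore local maxima. Adding the root of Lemma 2 proves the joint limit. The upper bound in (3) follows from part (a), and the other properties of $M$ are proved in Appendix C. ∎

## 6. Application to life tests of fixed duration

Under Type I censoring, the maximizer of $\mathcal L$ is explicit. With $F_0=1-S_0$, it satisfies $S_*(\tau)=S_0(\tau)$ and $\kappa_*=F_0(\tau)/\int_{-\infty}^\tau F_0$. Thus
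$$\rho=\frac{F_0(\tau)^2}{f_0(\tau)\int_{-\infty}^\tau F_0(y)\,dy}.$$
For any Weibull population with censored fraction $e^{-x}$, this becomes
$$\rho=\frac{e^x(1-e^{-x})^2}{x\int_0^x(1-e^{-t})\,dt/t}.$$

**Table 1.** Bounds (3), rounded outward, for the limiting probability of a false maximum when the GG model is fitted to Weibull data under Type I censoring.

| Censored fraction | $\rho$ | Lower bound | Upper bound |
|---|---|---|---|
| 20% | 1.747 | 0.18 | 0.58 |
| 50% | 1.224 | 0.25 | 0.82 |
| 80% | 1.060 | 0.29 | 0.95 |

As the censored fraction tends to one, $\rho\to1$, and the limiting number of false maxima tends to infinity. These maxima occur where $\alpha$ is of order $n$. They are exponentially shallow, because of the factor $e^{z(\tau)}$ in $D$, so a numerical routine sees them as a plateau.

With the prior of [1], $\phi P_n'\ge1/2-o_p(1)$ throughout this region, by (11). The estimate $\tilde{\boldsymbol\theta}$ can then be found by bisection on the sign of (6). Each evaluation requires only a strictly concave maximization in two variables.

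## 7. Concluding remarks

In large samples from the model, all false roots of the GG likelihood lie near the power-function limit. Their number depends on how follow-up ends, and it can remain random as the sample grows. A prior of the form (4) with $c>e^{-1-\gamma}$ removes them under every censoring law without loss of efficiency, and this constant cannot be lowered.

The results are asymptotic, for fixed $\boldsymbol\theta_0$ and without covariates. We have not decided the case $c=c_0$. For censoring laws with $\rho<\infty$ that are not regularly varying at their endpoint, Theorems 1, 2(a) and 3 apply, but we do not give a limit law for the number of roots.

## Appendix A. Proof of Lemma 3

We work on an event of probability one on which the following converge: $R/n$ uniformly, $d/n$, $\bar X$, and the sample means of $e^{jX}$ for all positive integers $j$. When $\tau<\infty$, we also require locally uniform convergence on $\mathcal U$ of the normalized power-function log-likelihood. Write $\bar x=\lim\bar X<\tau$.

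From (5) and $p_i\le h(z_i)$,
$$\sum\lambda(X_i)(X_i-\bar X)_+\gtrsim n.\tag{16}$$
From (5) and $p_i\ge e^{z_i}$, we get $R(y)e^{z(y)}\le d\phi$. Thus $z(y)\to-\infty$ for every fixed $y<\tau$, and $\liminf u\ge\tau$.

Suppose $\alpha$ is bounded along a subsequence. Then $z(y)\to-\infty$ for every real $y$. By (7), the observations below any fixed $y$ contribute $o(n)$ to (16). By $h\le1+e^z$ and the exponential moments, those above $y$ contribute an arbitrarily small multiple of $n$ when $y$ is large. This contradicts (16), so $\alpha\to\infty$.

**Case $\tau<\infty$.** The weights $p_i/(d\phi)$ sum to one, and (5) gives
$$\kappa\sum\frac{p_i}{d\phi}(X_i-\bar X)\to1.\tag{17}$$
So $\kappa$ is bounded away from zero.

If $\kappa\to\infty$ along a subsequence, fix $y\in(\bar x,\tau)$. The first bound in (7) gives
$$\sum_{X_i\le y}\frac{p_i}{d\phi}(1+|X_i|)\to0.$$
The weighted mean in (17) is then at least $y-\bar x-o(1)$, a contradiction. If $u\to\infty$, then $\lambda(X_i)\le e/(u-\tau)\to0$, which contradicts (16). Hence $(\kappa,u)$ is bounded.

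The functions $\{F_n-\log\pi(\phi,1/\phi)\}/n$ are concave in $(\kappa,\kappa u)$ and converge to $\mathcal L$ locally uniformly on $\mathcal U$. If $\rho<\infty$, their maximizers therefore converge to $(\kappa_*,u_*)$. If $\rho=\infty$, no subsequential limit lies in $\mathcal U$, so $u\to\tau$.

Pass to a subsequence with $(\kappa,u)\to(\kappa_\infty,u_\infty)$. By (9) and dominated convergence,
$$\lambda(y)\to\frac{\kappa_\infty}{e^{\kappa_\infty(u_\infty-y)}-1}\qquad(y<\tau).$$
As $y\uparrow\tau$, this limit tends to $\rho\lambda_0(\tau)$, also when $\rho=\infty$.

Fix $y_1<y_2<\tau$. Since the hazards are increasing,
$$I_0\le\frac{\lambda_0(\tau)}{\lambda(y_1)}I+n\Lambda_0(\tau)V(y_1).$$
Integrating over a fixed short interval to the right of $y_2$ gives $I\gtrsim nV(y_2)$. By (8), $V(y_1)/V(y_2)\to0$. Letting $y_1\uparrow\tau$ proves $\limsup I_0/I\le1/\rho$.

**Case $\tau=\infty$.** Here $u\to\infty$, and $R(y)=O(ne^{-jy})$ for every $j$. Lemma 1 gives
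$$\lambda_0(y)\lesssim1+e^{\alpha_0y},\qquad \lambda(y)\ge\alpha e^{\alpha(y-u)},\qquad \lambda(y)\le\frac e{u-y}\quad(y<u).$$
Define $y_1$ by $\lambda(y_1)=e^{8\alpha_0u}$. Eventually $u/2<y_1<2u$. The observations below $y_1$ contribute
$$O\big(n/u+ue^{8\alpha_0u}R(u/2)\big)=o(n)$$
to (16). Thus $\sum_{X_i\ge y_1}\lambda(X_i)X_i\gtrsim n$.

For $y\ge y_1$, we have $V(y)\gtrsim V(y_1)y/u$. This follows from monotonicity when $y\le2u$ and from (8) when $y>2u$. Consequently,
$$\alpha I\asymp\sum\lambda(X_i)V(X_i)\gtrsim\frac{nV(y_1)}u.\tag{18}$$

On the other hand, (8) gives $\int_{-\infty}^zv\lesssim(1+z_+)v(z)$. Therefore
$$\alpha I_0\lesssim\sum\lambda_0(X_i)\{1+(z_i)_+\}V(X_i),\tag{19}$$
and $(z_i)_+\le\log^+\lambda(X_i)$. We split this sum into three ranges.

- If $X_i\ge y_1$, then $\lambda_0(X_i)\lesssim\lambda(X_i)^{1/4}$. For $X_i\le2u$ this follows from the definition of $y_1$, and for $X_i>2u$ from $\lambda(X_i)\ge e^{\alpha X_i/2}$. These terms are uniformly $o(\lambda(X_i)V(X_i))$.
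- The terms with $u/4\le X_i<y_1$ sum to $O(ue^{2\alpha_0u}R(u/4)V(y_1))=o(nV(y_1)/u)$.
- If $X_i<u/4$, then $V(X_i)\lesssim e^{-\alpha u/4}V(y_1)$. Since $\sum\lambda_0(X_i)=O(n)$, these terms also sum to $o(nV(y_1)/u)$.

Comparing (18) and (19) gives $I_0/I\to0$. ∎

## Appendix B. Proof of Lemma 4

We use two published facts about the empirical distribution function $\mathbb G_n$ of a uniform sample with minimum $U_{(1)}$ ([6] and [18, Chapters 9–10]):
$$\Pr\Big(\sup_t\frac{\mathbb G_n(t)}t\ge x\Big)\le\frac1x,\qquad \sup_{U_{(1)}\le t\le1}\frac t{\mathbb G_n(t)}=O_p(1).\tag{20}$$
The first applies, by a quantile transformation, to counts of independent identically distributed observations in nested sets.

(a) Represent the sample by uniform variables $U_i$, so that $X_i\ge y$ exactly when $U_i\le H(y)$. The second fact gives $nH(y)\le O_p(1)R(y)$ for $y\le X_{(n)}$. Hence
$$m(y)-m(X_{(n)})\le O_p(1)Q(y).$$
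Given $U_{(1)}$ and its index, the other observations are independent and identically distributed. Their expected number of failures in $[y,X_{(n)}]$ is at most $\{m(y)-m(X_{(n)})\}/(1-U_{(1)})$. Apply the first fact conditionally. Failures almost surely have no ties with other observations, so this proves (a).

(b) Condition on $x=\max_{j\ne i}X_j$. The probability that observation $i$ is a failure above $x$ with $\Lambda_0(X_i)-\Lambda_0(x)\le\eta$ is the integral of $H\lambda_0$ over that range. It is at most $\eta\Pr(X_i>x\mid x)$. Take expectations and sum over $i$.

(c) The variable $Q(y)$ is a sum of independent terms in $[0,\Lambda_0(\tau)-\Lambda_0(y)]$. Therefore
$$\operatorname{Var}Q(y)\le\{\Lambda_0(\tau)-\Lambda_0(y)\}m(y),\qquad \operatorname{Var}N(y)\le m(y).$$
Use the grid $m(y_j)=s(1+\eta)^j$, together with $y=-\infty$. For each fixed $j$, $y_j\to\tau$. Chebyshev's inequality, dominated convergence of the sum over $j$, and monotonicity between grid points prove the assertion about $Q/m$.

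The same grid gives
$$N(y)\le(1+\eta)^2\max\{m(y),s\}\quad\text{for all }y$$
with probability at least $1-O_\eta(1/s)$. Choosing $(1+\eta)^2<r$ and then $s$ large shows that $K_n=O_p(1)$.

Finally, the probability of a failure in the region $m(y)<s$ is at most $s$. The convergence of $Q/m$ and the first fact in (20) give
$$\limsup\Pr(K_n>0)\le s+\frac1{r(1-\eta)}.$$
Let $s$ and $\eta$ tend to zero. ∎

## Appendix C. Properties of $W$ and $M$

Almost surely, $\#\{j:\xi_j\le x\}\sim x^\nu$. Thus $W$ is analytic, $W(0+)=1$ and $W(\infty)=0$. Since $\rho>1$, the function $W-\rho$ has finitely many zeros.

Given $\xi_2,\xi_3,\dots$, the variable $\xi_1$ has a density. The equation $W(s)=\rho$ is equivalent to $\xi_1=\chi(s)$, where
$$\chi(s)=-\frac1s\log\Big\{\rho\,\Gamma(\nu+1)s^{-\nu}-\sum_{j\ge2}e^{-s\xi_j}\Big\}.$$
So a prescribed $s$ is almost surely not a zero. A multiple zero would make $\xi_1$ a critical value of $\chi$, which has probability zero by Sard's theorem. Hence all zeros are simple and their number is even.

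The lower bound in (3) follows from
$$W(\nu/\xi_1)\ge\frac{(\nu/e)^\nu}{\Gamma(\nu+1)\,\xi_1^\nu},$$
because $\xi_1^\nu$ is standard exponential.

To prove that the support is unbounded, fix an integer $L$ and choose
$$1\le x_1<y_1<x_2<\dots<x_L<y_L<x_{L+1}$$
with large successive ratios. Put $B=2e^2\rho\,\Gamma(\nu+1)$. With positive probability, each interval $[x_j,2x_j]$, $j\le L$, contains exactly $\lceil Bx_j^\nu\rceil$ points, and there are no other points below $x_{L+1}$. On this event, $W(1/x_j)\ge2\rho$.

The conditional mean of $W(1/y_j)$ is at most
$$\frac{B+1}{\Gamma(\nu+1)}\sum_{l\le L}\Big(\frac{x_l}{y_j}\Big)^\nu e^{-x_l/y_j}+\frac1{\Gamma(\nu)}\int_{x_{L+1}/y_j}^\infty t^{\nu-1}e^{-t}\,dt.$$
This is arbitrarily small when the ratios are large. By Markov's inequality, $W(1/y_j)<\rho$ for all $j$ with positive conditional probability. Thus $\Pr(M\ge L)>0$.

Finally, $EW(s)=1$, and the $j$th cumulant of $W(s)$ is $s^{(j-1)\nu}j^{-\nu}\Gamma(\nu+1)^{1-j}$. So $s^{-\nu/2}(W(s)-1)$ has a nondegenerate normal limit as $s\downarrow0$. Its upper and lower limits are unaffected by the points in any bounded interval. By the zero-one law, they are almost surely $+\infty$ and $-\infty$. Hence $W-1$ changes sign infinitely often near zero, and $M\to\infty$ as $\rho\downarrow1$. ∎
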